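# When is there a dip in the conductance plot? A study of weighted seeds in local clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to find the community around a few seed nodes is to rank all nodes by degree-adjusted personalized PageRank and to cut the ranking where conductance dips. In citation analysis the seeds carry unequal weights. We ask for which weights, and at which densities, the dip is present. Under a degree-corrected block model with balanced degrees, we give a necessary and sufficient condition on the weights for the ranking to recover all but a vanishing fraction of the community. The condition has a sharp threshold. With $m$ seeds among $N$ nodes, no weighting works below average degree $\exp\sqrt{\sigma_*\log(N/m)}$, where $\sigma_*$ is explicit. This is far above the logarithmic degree previously reported to suffice. Just above the threshold, the ranking alternates between almost perfect and uninformative as the degree grows, and in the uninformative phases the conductance plot is a straight line. At polynomial degree, adding correctly labeled seeds can destroy recovery, while weighting the $j$th seed by $1/j$ restores it.

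## 1 Introduction

Many questions about a large network concern only one of its communities. Wang, Tong and Wang (2021), for example, look for the area of statistics that is most relevant to an outside research topic. They take as seeds the papers that the topic cites most, weighted by their citation counts. They then rank all papers by the adjusted personalized PageRank (aPPR) of Andersen, Chung and Lang (2006), and read the community size from a dip in the conductance plot. A user of this procedure has to decide how many seeds to keep and how to weight them. In this paper, we determine how these decisions affect the outcome.

Most existing theory compares PageRank with its population version. Kloumann, Ugander and Kleinberg (2017) did so for dense block models. Avrachenkov, Kadavankandy and Litvak (2018) proved concentration when a typical node has $\omega(\log N)$ seeds among its neighbors. They also showed, for a class of sparse graphs, that the coefficient of variation does not vanish when this number is bounded. Li, Chien and Milenkovic (2019) bounded the fluctuations of landing probabilities in $\ell_2$ and argued for giving more weight to long walks. At bounded degree, Banerjee, Deka and Olvera-Cravioto (2023) found the limit law in a directed model with linearly many seeds, and Ghandali (2026) compared PageRank with weighted path counts. These results do not decide when a small seed set gives a correct ranking.

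Chen, Zhang and Rohe (2020, Corollary 1) state that one seed and logarithmic degree suffice, and Wang et al. (2021, Proposition 1 and Theorem 1) build on that statement. Our results show that these statements cannot hold as written. The underlying entrywise bound is relative to the largest aPPR entry, which is of order $1/\lambda$ for one seed and average degree $\lambda$. The gap between blocks is only $O(1/(N\lambda))$, so the bound does not order the nodes.

Instead of proving concentration, we approximate the distribution of the scores by a Poisson sum over paths from the seeds. Poisson behavior of path counts near $\lambda^k\approx N$ is familiar from the diameter of random graphs (Bollobás, 1981). Our tools are also classical: loop erasure (Lawler, 1980) and dependency neighborhoods (Arratia, Goldstein and Gordon, 1989). The new point is that the approximation is accurate enough to resolve a signal that decays exponentially in the path length.

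Section 2 presents the approximation, the recovery criterion, the threshold and the consequences for conductance. Section 3 works out particular choices of seeds, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Methods and theoretical results

Limits are taken as $N\to\infty$. The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

### 2.1 Preliminaries and the model

We use the degree-corrected stochastic block model (DC-SBM) of Karrer and Newman (2011). A map $g:[N]\to[K]$ divides the nodes into blocks $\mathcal I_b$ of sizes $n_b=\tau_bN$. The adjacency matrix $A$ is symmetric with zero diagonal. For $u<v$, its entries are independent Bernoulli variables with means
$$\bar A_{uv}=\rho\,\theta_u\theta_vS_{g(u)g(v)},\qquad\text{where }\sum_{u\in\mathcal I_b}\theta_u=n_b .$$
We define $\bar A_{uu}$ by the same formula. Put $\tilde S_a=\sum_bS_{ab}\tau_b$, scale $S$ so that $\sum_a\tau_a\tilde S_a=1$, and let $\lambda=N\rho$. The degree of $u$ is $d_u$. Its population version is $\bar d_u=\lambda\vartheta_u$, where $\vartheta_u=\theta_u\tilde S_{g(u)}$.

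Let $P_{uv}=A_{uv}/d_u$. Given a preference vector $\pi$ and a teleportation constant $\alpha=1-\beta$, the aPPR vector is
$$p^*_u=\frac{\alpha}{d_u}\sum_{k\ge0}\beta^k(\pi^\top P^k)_u .$$
We work with the scores $y_u=N\lambda p_u^*/\alpha$. The set $\mathcal C_n$ consists of the $n$ nodes with the highest scores, with ties broken arbitrarily. The following assumptions are in force throughout.

**(c.1)** $K\ge2$, $\tau$, $S$ and $\alpha\in(0,1)$ are fixed, and $\tau$ and $S$ have positive entries. The $\theta_u$ lie between two positive constants.

**(c.2)** $\log^6N\le\lambda=o(N)$. The probability vector $\pi$ is deterministic, and its support (the seeds) consists of $m=o(N)$ nodes of block 1.

For the sharpest results we also assume that degrees carry no information about blocks, and that block 1 connects equally to all the others.

**(c.3)** $\tilde S_a=1$ for all $a$, and $S_{1b}=1-\mu$ for all $b\ne1$, where $\mu\in(0,1)$. The $\theta_u$ have the same empirical distribution $\nu_N$ in every block.

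Let $r_b(n)=n_b^{-1}\sum_{u\in\mathcal C_n\cap\mathcal I_b}\theta_u$ be the share of block $b$ contained in $\mathcal C_n$. We distinguish three outcomes.

- The ranking is *consistent* if $|\mathcal C_{n_1}\triangle\mathcal I_1|=o_P(N)$.
- It *fails* if $\min_n|\mathcal C_n\triangle\mathcal I_1|=\Omega_P(N)$, so that no cutoff can repair it.
- It is *blind* if $\max_{n,b}|r_1(n)-r_b(n)|=o_P(1)$, as it would be for a random ordering.

### 2.2 The distribution of aPPR and a recovery criterion

Let $(X_k)$ be the population random walk, with $X_0\sim\pi$ and transition probabilities $\bar A_{uv}/\bar d_u$. Define
$$W_k=\frac{N\beta^k\pi_{X_0}}{\bar d_{X_0}\cdots\bar d_{X_{k-1}}},\qquad k\ge0 .$$
Up to a bounded factor, $W_k$ is the contribution of one path of length $k$ to the score of its endpoint. With $\kappa_{ab}=S_{ab}/(\tilde S_a\tilde S_b)$, define measures on $(0,\infty)$ by
$$\int f\,d\Lambda=\sum_{k\ge1}\beta^k\,\mathbb E\frac{f(W_k)}{W_k},\qquad \int f\,d\Lambda_b=\sum_{k\ge1}\beta^k\,\mathbb E\Big[\kappa_{g(X_{k-1})b}\frac{f(W_k)}{W_k}\Big].$$
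Note that $c\Lambda\le\Lambda_b\le C\Lambda$. Let $Y_u$ be $\vartheta_u^{-1}$ times the sum of the points of a Poisson process with intensity $\vartheta_u\Lambda_{g(u)}$. We measure its noise at scale $x>0$ by
$$J(x)=\int\min(1,w/x)^2\,\Lambda(dw).$$

Put $L=\sqrt{\lambda/\log N}$. We call a sequence $x=x_N$ *regular* if $J(x)=O(1)$ and $J(Lx)\to0$. The first result compares the distribution functions
$$\hat F_b(z)=\frac1{n_b}\sum_{u\in\mathcal I_b}\theta_u\mathbf 1\{y_u\le z\},\qquad F_b(z)=\frac1{n_b}\sum_{u\in\mathcal I_b}\theta_u\,\mathbb P(Y_u\le z).$$

**Proposition 1.** *Let $x$ be regular and fix $\delta>0$. With probability tending to one, for all $b$ and $z$,*
$$F_b(z-\delta x)-\delta\le\hat F_b(z)\le F_b(z+\delta x)+\delta .$$

Under (c.3), a walk of length $k$ retains a fraction $\mu^k$ of its initial preference for block 1. Let $\Lambda^\circ$ be defined like $\Lambda$, with the coefficient $\beta^k$ replaced by $(\beta\mu)^k$ and $W_k$ unchanged. Put
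$$\Psi^\circ(x)=\int\min(1,w/x)\,\Lambda^\circ(dw).$$
This function decreases continuously and strictly from $\infty$ to $0$. We define the *signal* $s$ by $\Psi^\circ(s)=1$.

**Theorem 1.** *Under (c.3), the ranking is consistent if and only if $J(s)\to0$. More precisely:*

*(i) if $J(s)\to0$, it is consistent;*

*(ii) if $\liminf J(s)>0$, it fails;*

*(iii) if $J(x)\to\infty$ and $J(Lx)\to0$ for some sequence $x\ge s$, it is blind.*

### 2.3 The degree threshold

We now evaluate the criterion. Suppose that $\nu_N\to\nu$ weakly, and define
$$h=\log\frac1\mu,\qquad\chi(q)=\log\int\theta^{1+q}\,\nu(d\theta),\qquad\sigma_\pm=\min_{0<q\le1}\frac{h+\chi(\pm q)}q,\qquad\sigma_*=\sigma_++\sigma_- .$$

**Theorem 2.** *Assume (c.3), $\nu_N\to\nu$, and $m\le N^{1-\delta}$ for a fixed $\delta>0$. Suppose that*
$$\frac{(\log\lambda)^2}{\log(N/m)}\to\sigma\in[0,\infty).$$

*(i) If $\sigma<\sigma_*$, the ranking fails, whatever the seed weights. If in addition $\nu$ is not a point mass, it is blind.*

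*(ii) Let $\sigma>\sigma_*$, let the weights be equal, and suppose that $\log(N/m)/\log\lambda\to\zeta$ in $\mathbb R/\mathbb Z$. Consider the arc*
$$\mathcal B=\Big(-\frac{\sigma_-+h}\sigma,\ \frac{\sigma_+-h}\sigma\Big)\subset\mathbb R/\mathbb Z,$$
*whose length is $\sigma_*/\sigma<1$. The ranking is blind if $\zeta\in\mathcal B$, and consistent if $\zeta$ lies outside the closure of $\mathcal B$.*

Three remarks help to interpret the theorem.

a) Convexity of $\chi$ and the choice $q=1$ give $2h\le\sigma_*\le2h+\log\int\theta^2d\nu$. Equality holds on the left only when $\nu$ is a point mass. Thus one seed in the ordinary block model has threshold $\exp\sqrt{2\log(1/\mu)\log N}$. Degree heterogeneity strictly raises the threshold, despite the degree adjustment, and $\alpha$ has no effect on it.

b) In (ii), multiplying $\lambda$ by $e^\sigma$ takes $\zeta$ once around the circle. A constant-factor increase in density can therefore turn a consistent ranking into a blind one.

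c) The obstruction lies in the algorithm. With two blocks, for instance, spectral clustering is consistent at all these degrees (Lei and Rinaldo, 2015).

### 2.4 Conductance

Following Wang et al. (2021), let
$$\phi(\mathcal C)=\frac{\sum_{u\in\mathcal C}\sum_{v\notin\mathcal C}A_{uv}}{\sum_{u\in\mathcal C}d_u}.$$
We plot it against $v_n=\sum_b\tau_br_b(n)$, which under (c.3) is the population volume fraction of $\mathcal C_n$.

**Theorem 3.** *Assume (c.3).*

*(i) If the ranking is blind, then $\max_n|\phi(\mathcal C_n)-(1-v_n)|=o_P(1)$.*

*(ii) If the ranking is consistent, then $\phi(\mathcal C_n)=1-S_{11}v_n+o_P(1)$ uniformly in $n\le n_1$. Uniformly in $n\ge n_1$,*
$$\phi(\mathcal C_n)=1-S_{11}\tau_1+(S_{11}-2S_{12})(v_n-\tau_1)+O\big((v_n-\tau_1)^2\big)+o_P(1).$$

The inequality $S_{11}>2S_{12}$ is the separation condition of Wang et al. in this model, and part (ii) rests on their population calculation. Suppose that it holds. In the spirit of Yang and Leskovec (2015), stop the sweep when conductance first exceeds its running minimum by a small fixed amount, and return the minimizer so far. If the ranking is consistent, this rule finds $\mathcal I_1$ up to $o_P(N)$ nodes. If the ranking is blind, then with probability tending to one the rule finds no dip at all.

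## 3 Case studies of seed choices

**Equal weights in the ordinary block model**

In this case the criterion reduces to two inequalities.

**Corollary 1.** *Assume (c.3), $\theta\equiv1$ and equal weights. The ranking is consistent if and only if there are integers $\ell=\ell_N\ge1$ such that*
$$m\lambda^{\ell-1}\ll N\ll m(\mu^2\lambda)^\ell .$$
*It is blind if there are integers $\ell\ge1$ with $m\lambda^{\ell-1}+m(\mu^2\lambda)^\ell\ll N\ll m\lambda^\ell$.*

The first inequality says that few nodes are within distance $\ell-1$ of the seeds. The second says that the signal $\mu^\ell$ exceeds the relative fluctuation of the number of paths of length $\ell$.

**Arbitrary weights at polynomial degree**

Here we do not need (c.3). Let $Q_{ab}=S_{ab}\tau_b/\tilde S_a$ and $q_k(b)=(Q^k)_{1b}/(\tau_b\tilde S_b)$. Define
$$\mathcal R(\pi)=\sum_{v:\,\pi_v>0}\pi_v\sum_{k\ge1}\min\Big(\frac{N\pi_v}{\lambda^k},\frac{\lambda^k}{N\pi_v}\Big).$$

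**Theorem 4.** *Let $\lambda\ge N^\delta$ for a fixed $\delta>0$. If $\liminf\mathcal R(\pi)>0$, the ranking fails. If $\mathcal R(\pi)\to0$ and*
$$q_k(1)>q_k(b)\quad\text{for all }k\ge1\text{ and }b\ne1,\tag{1}$$
*the ranking is consistent.*

Condition (1) holds under (c.3), and in every two-block model with $S_{11}S_{22}>S_{12}^2$. The harmful seeds are thus those whose weight is of order $\lambda^k/N$ for some $k\ge1$.

For example, assume (1), and take $\lambda=N^{2/5}$ with equal weights. One seed is consistent, $N^{1/5}$ seeds fail, $N^{2/5}$ seeds are consistent, and $N^{3/5}$ seeds fail again. The closest earlier observation we know of is numerical. In a planted subgraph experiment, Avrachenkov et al. (2018) reported errors of 34.5%, 44.2% and 3.6% with 2, 20 and 200 seeds, and attributed the effect to the neighbors of the seeds. Their middle setting has $m\lambda/N\approx1$, which is the case $k=1$.

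**Harmonic weights**

One fixed weighting avoids all these failures, without any knowledge of the model parameters.

**Corollary 2.** *Assume $\lambda\ge N^\delta$ and (1). List the seeds in any deterministic order and give the $j$th a weight proportional to $1/j$. The ranking is consistent whenever $m\to\infty$.*

## 4 Discussion

We have characterized the seed weights for which aPPR recovers a community, and found the lowest degree at which any weighting can do so. For citation studies, the results show that admitting more seeds can hurt even when every new seed is correct. They also suggest weighting seeds by the reciprocal of their citation rank.

Several limitations remain. The results are asymptotic, and they concern recovery up to $o(N)$ nodes with fixed $\alpha$ and blocks of linear size. We do not treat degrees below $\log^6N$. The constant $\sigma_*$ is established only under (c.3); without that assumption, path weights are correlated with the blocks they visit. Finally, Theorem 3 describes dips of fixed depth and does not locate the first microscopic local minimum.

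## References

Andersen, R., Chung, F. and Lang, K. (2006). Local graph partitioning using PageRank vectors. *FOCS*.

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17.

Avrachenkov, K., Kadavankandy, A. and Litvak, N. (2018). Mean field analysis of personalized PageRank with implications for local graph clustering. *J. Stat. Phys.* 173.

Banerjee, S., Deka, P. and Olvera-Cravioto, M. (2023). PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699.

Bollobás, B. (1981). The diameter of random graphs. *Trans. Amer. Math. Soc.* 267.

Chen, F., Zhang, Y. and Rohe, K. (2020). Targeted sampling from massive block model graphs with personalized PageRank. *J. R. Stat. Soc. B* 82.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Ghandali, S. (2026). Slow beats fast at the Kesten–Stigum threshold. arXiv:2610.08872.

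Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* 83.

Kloumann, I., Ugander, J. and Kleinberg, J. (2017). Block models and personalized PageRank. *PNAS* 114.

Lawler, G. (1980). A self-avoiding random walk. *Duke Math. J.* 47.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Li, P., Chien, E. and Milenkovic, O. (2019). Optimizing generalized PageRank methods for seed-expansion community detection. *NeurIPS*.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Wang, L., Tong, X. and Wang, Y. X. R. (2021). Statistics in everyone's backyard: an impact study via citation network analysis. arXiv:2110.08605.

Yang, J. and Leskovec, J. (2015). Defining and evaluating network communities based on ground-truth. *Knowl. Inf. Syst.* 42.

## Appendix A. Proofs of the main results

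### A.1 Properties of the population quantities

Throughout, $N$ is large. Define
$$\Psi(x)=\int\min(1,w/x)\,\Lambda(dw),\qquad M_b(x)=\int_{w\le x}w\,\Lambda_b(dw),\qquad T(x)=\min\{k\ge1:W_k\le x\}.$$
The functions $J$ and $\Psi$ decrease continuously from $\infty$ to $0$. Both $J$ and $\Psi^\circ$ are at most $\Psi$. We repeatedly use that $W_{k-1}/W_k\asymp\lambda$.

The sequence $g(X_k)$ is a Markov chain with transition matrix $Q$, so $\mathbb E\kappa_{g(X_{k-1})b}=q_k(b)$.

Under (c.3), the variables $\theta_{X_1},\theta_{X_2},\dots$ are i.i.d. with law $\theta\,\nu_N(d\theta)$, and the sequence $(W_k)$ is independent of the block chain. Also $Q_{b1}=(1-\mu)\tau_1+\mu\mathbf 1\{b=1\}$. Induction and reversibility give
$$q_k(b)=(Q^k)_{b1}/\tau_1=1-\mu^k+\mu^k\mathbf 1\{b=1\}/\tau_1 .$$
Hence (c.3) implies (1), as well as
$$\Lambda_b=\Lambda-\Lambda^\circ\quad(b\ne1),\qquad\Lambda_1=\Lambda_2+\Lambda^\circ/\tau_1.\tag{2}$$

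**Lemma 1.** *For $x>0$ and $1\le R\le\sqrt\lambda$:*

*(a) $x\Psi(x)\asymp\mathbb E\beta^{T(x)}$ and $x\Psi^\circ(x)\asymp\mathbb E(\beta\mu)^{T(x)}$;*

*(b) $\Psi(Rx)\le C\Psi(x)/R$, and likewise for $\Psi^\circ$;*

*(c) $\Psi(x)\le CRJ(x)+C(\lambda/R)\{J(Rx)+m/N\}$.*

*In particular, $\Psi(x)=O(\sqrt\lambda)$ if $J(x)=O(1)$, and $\Psi(x)=o(\sqrt\lambda)$ if $x$ is regular.*

*Proof.* Write $T=T(x)$. By definition,
$$x\Psi(x)=\mathbb E\sum_{k\ge1}\beta^k\min\Big(1,\frac x{W_k}\Big),\qquad xJ(x)=\mathbb E\sum_{k\ge1}\beta^k\min\Big(\frac{W_k}x,\frac x{W_k}\Big).\tag{3}$$
In the first sum, the terms with $k\ge T$ add up to $\beta^T/\alpha$. The term $k=T-j$ is at most $\beta^{T-j}(c\lambda)^{1-j}$. The sum is therefore comparable to $\beta^T$ on every trajectory. The same argument applies to $\Psi^\circ$, which proves (a). Part (b) follows because $T(x)\le T(Rx)+1$.

For (c), consider the event that $W_T\ge x/R$, or that $T\ge2$ and $W_{T-1}\le Rx$. On this event, $\beta^T$ is at most $R$ times the second sum in (3). Off this event we have $W_{T-1}\le C\lambda x/R$, so
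$$\beta^T/x\le C(\lambda/R)\,\beta^{T-1}/W_{T-1}.$$
Moreover, either $T=1$ or $W_{T-1}>Rx$. These two cases contribute at most $\mathbb E[1/W_0]=m/N$ and $\Lambda((Rx,\infty))\le J(Rx)$ to the expectation of $\beta^{T-1}/W_{T-1}$. This proves (c).

The first consequence follows with $R=\sqrt\lambda$. For regular $x$, take $R=\varepsilon\sqrt\lambda\ge L$ and then let $\varepsilon\downarrow0$. ∎

**Lemma 2.** *The following hold uniformly in $b$ and $u\in\mathcal I_b$.*

*(a) $\mathbb P(|Y_u-M_b(x)|\le tx)\ge e^{-CJ(x)}\{1-CJ(x)/t^2\}$ for $t>0$.*

*(b) If $J(x)\asymp1$, then for each fixed $t$, $\mathbb P(Y_u>M_b(x)+tx)$ is bounded away from zero.*

*(c) $\sup_z\mathbb P(z\le Y_u\le z+x)\le CJ(x)^{-1/2}$. In particular, $F_b$ is continuous.*

*Proof.* (a) The number of points above $x$ is Poisson with mean at most $CJ(x)$. Independently of it, the remaining points contribute a sum with mean $M_b(x)$ and variance at most $Cx^2J(x)$. Apply Chebyshev's inequality.

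(b) Let $U$ be the sum of $\vartheta_u^{-1}\min(1,w/x)$ over the points $w$, minus its mean. Then $U\le(Y_u-M_b(x))/x$. For $r>0$, the exponential formula for Poisson processes gives
$$cr^2J(x)\le\log\mathbb Ee^{rU}\le C_rJ(x).$$
By the Paley–Zygmund inequality, $e^{rU}\ge\frac12e^{cr^2J(x)}$ with probability at least $\frac14e^{-C_{2r}J(x)}$. For a large fixed $r$, this event implies $U>t$.

(c) An infinitely divisible variable $Y$ with Lévy measure $\Pi$ satisfies
$$\sup_z\mathbb P(z\le Y\le z+x)\le C\Big(\int\min(1,w^2/x^2)\,\Pi(dw)\Big)^{-1/2}$$
with an absolute constant (Petrov, 1975, Chapter III). For $Y_u$, the integral is comparable to $J(x)$. Continuity follows by letting $x\downarrow0$. ∎

The next lemma is needed only for Theorem 2. Put $\Delta=\log(\lambda/\beta)$ and
$$G(t)=\max_{|q|\le1}\{qt-\chi(q)\},\qquad G_\sigma(\ell)=\min_{k\in\mathbb Z}G(\sigma(\ell-k)),\qquad\bar G_\sigma=\sup_{\ell\in\mathbb R}G_\sigma(\ell).$$

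**Lemma 3.** *Suppose that $\nu_N\to\nu$, and fix $\sigma>0$.*

*(a) $G<h$ on $(-\sigma_-,\sigma_+)$, and $G>h$ outside its closure. If $\sigma<\sigma_*$, then $\bar G_\sigma<h$.*

*(b) If $\nu$ is not a point mass, then $\bar G_\sigma<\sigma/2$ and $\bar G_\sigma\le C_\nu\sigma^2$.*

*(c) Let $V_k=V_0-k\Delta-\Sigma_k$, where $\Sigma_k$ is a sum of $k$ independent copies of $\log\theta$ under $\theta\,\nu_N(d\theta)$. Suppose that $V_0$ is deterministic with $V_0/\Delta^2\to1/\sigma$, and put $\ell=V_0/\Delta$. Then the first $k$ with $V_k\le0$ is $\ell+O(1)$ on every trajectory, and*
$$\sum_{k\ge1}\beta^{k-\ell}\,\mathbb Ee^{-|V_k|}=\exp\{-\ell G_\sigma(\ell)+o(\ell)\}.$$

*Proof.* (a) The first sentence restates the definition of $\sigma_\pm$. If $\sigma<\sigma_*$, fix a closed interval of length $\sigma$ inside $(-\sigma_-,\sigma_+)$. Every translate of $\sigma\mathbb Z$ meets it.

(b) Let $t_0=\chi'(0)$. Since $\chi''>0$, we have $\chi(q)\ge qt_0+cq^2$ on $[-1,1]$. Every translate of $\sigma\mathbb Z$ has a point within $\sigma/2$ of $t_0$. Thus $\bar G_\sigma\le\max_{0\le q\le1}(q\sigma/2-cq^2)$, which gives both bounds.

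(c) Since $|\Sigma_k|\le Ck$, the hitting time lies between $V_0/(\Delta+C)$ and $V_0/(\Delta-C)+1$.

Suppose that $\ell-k\to t$ along a subsequence. By the Gärtner–Ellis theorem, $\Sigma_k/\ell$ satisfies a large deviation principle at speed $\ell$, whose rate function is the Legendre transform $\chi^*$. As $\Delta/\ell\to\sigma$, Varadhan's lemma gives
$$-\frac1\ell\log\mathbb Ee^{-|V_k|}\to\min_z\{|\sigma t-z|+\chi^*(z)\}=G(\sigma t)$$
(Dembo and Zeitouni, 1998, Theorems 2.3.6 and 4.3.1). The last equality follows by writing $|a|=\max_{|q|\le1}qa$ and applying the minimax theorem. This handles the terms with $|k-\ell|\le B$, for any fixed $B$.

If $B$ is large and $|k-\ell|>B$, then $|V_k|\ge|k-\ell|\Delta-Ck\ge|k-\ell|\Delta/2$. These terms add up to at most $e^{-B\Delta/3}$, which is negligible when $B\sigma/3>\bar G_\sigma$. ∎

### A.2 Proof of Proposition 1

For a non-seed $u$, let $\Gamma_u^+$ be the set of all sequences $\gamma=(v_0,\dots,v_k)$ with $k\ge1$, $v_0$ a seed and $v_k=u$. Put
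$$\xi_\gamma=\prod_{i=1}^kA_{v_{i-1}v_i},\qquad\bar\xi_\gamma=\prod_{i=1}^k\bar A_{v_{i-1}v_i},\qquad w_\gamma=\frac{N\beta^k\pi_{v_0}}{\bar d_{v_0}\cdots\bar d_{v_{k-1}}},\qquad a_\gamma=\min(1,w_\gamma/x).$$
Since $N\bar A_{vu}/\bar d_v=\vartheta_u\kappa_{g(v)g(u)}$, we have
$$\sum_{\gamma\in\Gamma_u^+}\bar\xi_\gamma f(w_\gamma)=\vartheta_u\int f\,d\Lambda_{g(u)}.\tag{4}$$
Thus $\vartheta_uY_u$ has the law of $\sum_{\gamma\in\Gamma_u^+}w_\gamma\,\mathrm{Poisson}(\bar\xi_\gamma)$, with independent terms.

Let $k_0=\lceil6\log N/\log(1/\beta)\rceil$. Let $\Gamma_u\subset\Gamma_u^+$ consist of the self-avoiding sequences of length at most $k_0$.

Changing one interior node of $\gamma$ changes $a_\gamma\bar\xi_\gamma$ by at most a constant factor. This gives the following *pinning bound*. In the sum of $a_\gamma\bar\xi_\gamma$ over all sequences with given endpoints and length, those with prescribed nodes at $j$ given interior positions account for a fraction at most $(C/N)^j$.

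Write $\gamma\sim\gamma'$ if the two paths are distinct and share an edge.

**Lemma 4.** *For every $x>0$ and all non-seeds $u,u'$, possibly equal,*
$$\sum_{\gamma,\gamma'\in\Gamma_u\cup\Gamma_{u'}:\ \gamma\sim\gamma'}a_\gamma a_{\gamma'}\,\mathbb E[\xi_\gamma\xi_{\gamma'}]\le C\Psi(x)^2/\lambda .$$

*Proof.* By symmetry, we may assume that $\gamma'$ is at least as long as $\gamma$. Fix $\gamma$, and fix the endpoints and length of $\gamma'$. If the paths share $e$ edges, then $\mathbb E[\xi_\gamma\xi_{\gamma'}]\le\bar\xi_\gamma\bar\xi_{\gamma'}(C/\rho)^e$.

The shared edges form node-disjoint maximal runs along $\gamma'$, and each run is a subpath of $\gamma$. No run is the whole of $\gamma'$. Otherwise the paths would have the same edges, and they would coincide because both go from a seed to a non-seed. A run of $j$ edges is therefore of one of two types.

- It contains exactly one endpoint of $\gamma'$. It then prescribes $j$ interior nodes, in one of at most two ways. Its factor is $2(C/N)^j(C/\rho)^j\le(C/\lambda)^j$.
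- It contains neither endpoint. It then prescribes $j+1$ interior nodes, and there are at most $2k_0^2$ choices of its positions and direction. Its factor is at most $(k_0^2/N)(C/\lambda)^j$.

Now sum over all nonempty collections of runs. By the pinning bound, the sum of $a_{\gamma'}\mathbb E[\xi_\gamma\xi_{\gamma'}]/\bar\xi_\gamma$ is at most the unrestricted sum of $a_{\gamma'}\bar\xi_{\gamma'}$ multiplied by
$$(1+C/\lambda)^2\sum_{r\ge0}\Big(\frac{Ck_0^2}{N\lambda}\Big)^r-1\le\frac C\lambda .$$
Summing over the remaining choices and using (4) finishes the proof. ∎

*Proof of Proposition 1.* By Lemma 1, $\Psi(x)=o(\sqrt\lambda)$. On the other hand, $T(N^{-2})=o(\log N)$ on every trajectory, so $\Psi(N^{-2})=N^{2-o(1)}$. Hence $x\ge N^{-2}$. All estimates below are uniform over non-seeds.

**Step 1: reduction to self-avoiding paths.** We show that
$$y_u=Z_u+o_P(x),\qquad\text{where }Z_u=\vartheta_u^{-1}\sum_{\gamma\in\Gamma_u}\xi_\gamma w_\gamma.\tag{5}$$
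Let $e_v=d_v/\bar d_v-1$ and $e_\gamma=\sum_{v\in\gamma}e_v$. By Chernoff's bound, $\max_v|e_v|\le C\sqrt{\log N/\lambda}$ with probability tending to one. On this event, for every $\gamma\in\Gamma_u$,
$$\prod_{v\in\gamma}\frac{\bar d_v}{d_v}=1-e_\gamma+O\Big(\frac{\log^3N}\lambda\Big)=1-e_\gamma+O(\lambda^{-1/2}).$$

The score $y_u$ is the sum of $N\lambda\beta^k\pi_{v_0}\prod_{i=0}^kd_{v_i}^{-1}$ over all walks in the graph from a seed to $u$. Walks longer than $k_0$ contribute $O(N^{-3})$. By successive last exits, every other walk decomposes into a path in $\Gamma_u$ with a closed walk attached at each node.

Since $P^j(v,v)\le1/\min_{v'}d_{v'}$ for $j\ge1$, the closed walks at $v$ have total weight $\sum_{j\ge0}\beta^jP^j(v,v)\le1+C/\lambda$. Together they multiply the weight of a path by a factor between $1$ and $1+Ck_0/\lambda$. Therefore
$$\vartheta_uy_u=\sum_{\gamma\in\Gamma_u}\xi_\gamma w_\gamma\{1-e_\gamma+O(\lambda^{-1/2})\}+O(N^{-3}).\tag{6}$$

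By (4), the probability that the graph contains a path with $w_\gamma>Lx$ is at most $CJ(Lx)\to0$. Let $\sum'$ denote summation over the paths with $w_\gamma\le Lx$, and put $B=Lx\Psi(Lx)$. Lemma 1(b) gives $B\le Cx\Psi(x)=o(x\sqrt\lambda)$. Since $\mathbb E\sum'\xi_\gamma w_\gamma\le CB$, the $O(\lambda^{-1/2})$ term in (6) contributes $o_P(x)$.

It remains to bound $D=\sum'\xi_\gamma w_\gamma e_\gamma$, which we do without restricting to the events above. Conditionally on $\xi_\gamma\xi_{\gamma'}=1$, each $e_v$ has mean $O(1/\lambda)$ and variance $O(1/\lambda)$. For $v\ne v'$, the covariance of $e_v$ and $e_{v'}$ is $O(\rho/\lambda^2)$. Let $|\gamma\cap\gamma'|\ge1$ be the number of common nodes. Since $k_0^2\le\lambda$,
$$\big|\mathbb E[e_\gamma e_{\gamma'}\mid\xi_\gamma\xi_{\gamma'}=1]\big|\le C|\gamma\cap\gamma'|/\lambda .$$
We divide the pairs in $\mathbb ED^2$ into three classes. For equal paths we use (4). For $\gamma\sim\gamma'$ we use Lemma 4 at scale $Lx$. For edge-disjoint paths we use independence, together with the pinning bound at scale $Lx$ for common nodes interior to $\gamma'$. The three classes give, in order,
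$$\mathbb ED^2\le\frac C\lambda\Big\{k_0L^2x^2J(Lx)+\frac{k_0B^2}\lambda+\Big(1+\frac{k_0^2}N\Big)B^2\Big\}.$$
This is $o(x^2)$, because $k_0L^2=O(\lambda)$. This proves (5).

**Step 2: replacement by Poisson variables.** Let $f=f_N$ satisfy $|f|+x|f'|+x^2|f''|\le C$. We claim that, for $u\ne u'$,
$$\mathbb Ef(Z_u)=\mathbb Ef(Y_u)+o(1),\qquad\mathbb E[f(Z_u)f(Z_{u'})]=\mathbb Ef(Y_u)\,\mathbb Ef(Y_{u'})+o(1).\tag{7}$$
Regard $f(Z_u)$, or $f(Z_u)f(Z_{u'})$, as a function $\Phi$ of the variables $\xi_\gamma$. Let $\nabla_\gamma\Phi$ be its increment when $\xi_\gamma$ increases by one. For all $\gamma,\gamma'$,
$$|\nabla_\gamma\Phi|\le Ca_\gamma,\qquad|\nabla_\gamma\nabla_{\gamma'}\Phi|\le Ca_\gamma a_{\gamma'}.$$

Replace the $\xi_\gamma$ one at a time by independent Bernoulli variables with the same means. Up to sign, one replacement changes $\mathbb E\Phi$ by $\mathbb E[(\xi_\gamma-\bar\xi_\gamma)\nabla_\gamma\Phi]$, where the increment is evaluated with coordinate $\gamma$ set to zero. If the unreplaced coordinates $\gamma'\sim\gamma$ are also set to zero, the increment becomes independent of $\xi_\gamma$ and the expectation vanishes. The change is therefore at most
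$$C\sum_{\gamma'\sim\gamma}a_\gamma a_{\gamma'}\big(\mathbb E[\xi_\gamma\xi_{\gamma'}]+\bar\xi_\gamma\bar\xi_{\gamma'}\big).$$
Since $\bar\xi_\gamma\bar\xi_{\gamma'}\le\mathbb E[\xi_\gamma\xi_{\gamma'}]$, Lemma 4 bounds the total change by $C\Psi(x)^2/\lambda\to0$.

Next replace each Bernoulli variable by a Poisson variable with the same mean. Every function $\varphi$ on the nonnegative integers satisfies $|\varphi(j)-\varphi(0)-j\nabla\varphi(0)|\le\binom j2\sup|\nabla^2\varphi|$. The total cost is thus at most $C\sum_\gamma\bar\xi_\gamma^2a_\gamma^2\le C\rho J(x)\to0$.

Finally, add the Poisson terms indexed by $\Gamma_u^+\setminus\Gamma_u$, and likewise for $u'$. The cost is at most $C\sum\bar\xi_\gamma a_\gamma$, summed over these sequences. Those longer than $k_0$ contribute at most $C\beta^{k_0}/x\to0$. Each of the others repeats a node at an interior position, so by pinning they contribute at most $Ck_0^2\Psi(x)/N\to0$. This proves (7).

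**Step 3: empirical distributions.** By (5), the relations (7) hold with $y$ in place of $Z$. There are $o(N)$ seeds, so Chebyshev's inequality yields
$$\frac1{n_b}\sum_{u\in\mathcal I_b}\theta_u\{f(y_u)-\mathbb Ef(Y_u)\}=o_P(1).$$
Fix an integer $r>2/\delta$. For $0<j<r$, let $z_j$ be the smallest solution of $F_b(z_j)=j/r$. Apply the last display to smooth steps of width $\delta x$ on either side of each $z_j$. With probability tending to one, for all $j$,
$$\hat F_b(z_j+\delta x)\ge(j-1)/r,\qquad\hat F_b(z_j-\delta x)\le(j+1)/r .$$
The proposition follows by monotonicity. ∎

### A.3 Proof of Theorem 1

We first record two criteria that do not require (c.3).

**Lemma 5.** *(a) If $J(x)\to0$ and $M_1(x)-M_b(x)\ge cx$ for all $b\ne1$, the ranking is consistent.*

*(b) If $x$ is regular, $J(x)\asymp1$ and $M_1(x)-M_2(x)\le Cx$, the ranking fails.*

*Proof.* (a) The scale $x$ is regular, and Lemma 2(a) gives $Y_u=M_{g(u)}(x)+o_P(x)$. By Proposition 1, the set $\{u:y_u>M_1(x)-cx/2\}$ differs from $\mathcal I_1$ in $o_P(N)$ nodes. It is an initial segment of the ranking, so it also differs from $\mathcal C_{n_1}$ in $o_P(N)$ nodes.

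(b) By Lemma 2(a), $F_1(M_1(x)+tx)\ge c$ for a large fixed $t$. By Lemma 2(b), $1-F_2(M_1(x)+(t+2)x)\ge c$. Put $z=M_1(x)+(t+1)x$. Proposition 1 gives $\hat F_1(z)\ge c/2$ and $1-\hat F_2(z)\ge c/2$ with probability tending to one. Every $\mathcal C_n$ either contains all nodes with $y_u>z$ or omits all nodes with $y_u\le z$. In both cases it makes linearly many errors. ∎

*Proof of Theorem 1.* (i) By (2), for $b\ne1$,
$$M_1(s)-M_b(s)=\frac s{\tau_1}\{\Psi^\circ(s)-\Lambda^\circ((s,\infty))\}\ge\frac s{\tau_1}\{1-J(s)\}.$$
Apply Lemma 5(a).

(ii) It suffices to show that every subsequence has a further subsequence along which the ranking fails. Choose $x_0\ge s$ such that $J(x_0)$ equals a fixed positive constant. By Lemma 1,
$$J(L^2x_0)\le\Psi(L^2x_0)\le C\sqrt\lambda/L^2\to0 .$$
Along a further subsequence, $J(Lx_0)$ either tends to zero or stays bounded away from zero. Take $x=x_0$ in the first case and $x=Lx_0$ in the second. In both cases $x\ge s$ is regular and $J(x)\asymp1$. By (2), $M_1(x)-M_2(x)\le x\Psi^\circ(x)/\tau_1\le x/\tau_1$. Apply Lemma 5(b).

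(iii) Fix a large $R$, and choose $x'\ge x$ with $J(x')=R^4$. This scale is regular, and $\Psi^\circ(x')\le1$. In what follows, $C$ does not depend on $R$. Proposition 1 and Lemma 2(c) give
$$\sup_z|\hat F_b(z)-F_b(z)|\le C/R^2+o_P(1).\tag{8}$$

Take $u\in\mathcal I_1$ and $u'\notin\mathcal I_1$ with $\theta_u=\theta_{u'}$. By (2), $Y_u$ has the law of $Y_{u'}+U$, where $U\ge0$ is an independent Poisson sum built from $\Lambda^\circ/\tau_1$. By subadditivity of $\min(1,\cdot)$ and Lemma 1(b),
$$\mathbb P(U>Rx')\le\mathbb E\min\{1,U/(Rx')\}\le C\Psi^\circ(Rx')\le C/R .$$
By Lemma 2(c), $Y_{u'}$ falls in any given interval of length $Rx'$ with probability at most $C/R$. Averaging over the common distribution of $\theta$ gives $\sup_z|F_1(z)-F_b(z)|\le C/R$.

If $z$ is the $n$th largest score, then $\{u:y_u>z\}\subset\mathcal C_n\subset\{u:y_u\ge z\}$. Since $F_b$ is continuous, (8) gives $|r_b(n)-1+F_b(z)|\le C/R^2+o_P(1)$, uniformly in $n$. Hence $\max_{n,b}|r_1(n)-r_b(n)|\le C/R+o_P(1)$. Let $R\to\infty$. ∎

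### A.4 Proof of Theorem 2

For a scale $x$, put $V_k=\log(W_k/x)$. Then $V_{k+1}=V_k-\Delta-\log\theta_{X_k}$, and (3) becomes
$$xJ(x)=\sum_{k\ge1}\beta^k\,\mathbb Ee^{-|V_k|}.$$

**Part (i).** Put $\eta=0$ if $\nu$ is a point mass, and $\eta=1/L$ otherwise. Define $x\ge s$ by
$$\Psi^\circ(x)+\eta\Psi(x)=1 .$$
We will show that $J(x)\to\infty$.

Fix $\sigma'\in(\sigma,\sigma_*)$. If $\nu$ is not a point mass, we choose it so that
$$\bar G_{\sigma'}/\sigma'<\liminf(\log L)/\Delta.\tag{9}$$
This is possible by Lemma 3(b). If $\sigma>0$, then $\log\lambda\asymp\sqrt{\log N}$ and the right side equals $1/2$. If $\sigma=0$, the right side is at least $5/12$ by (c.2), and we take $\sigma'$ small.

Write $J_v,\Psi_v,\Psi_v^\circ$ for the contributions of the event $X_0=v$ to the three functions at scale $x$. Call the seed $v$ *light* if $\log(N\pi_v/x)\le\Delta^2/\sigma'$. For some fixed $\varepsilon>0$, we have $\Delta^2/\sigma'\le(1-\varepsilon)\log(N/m)$. Since $\Psi_v^\circ\le\Psi_v\le C\pi_v/x$, the light seeds together contribute at most $C(m/N)^\varepsilon\to0$ to $\Psi^\circ+\eta\Psi$.

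Now start the walk at any other seed $v$. Let $T'\ge1$ be the first $k$ with $V_k\le\Delta^2/\sigma'$, so that $V_{T'}=\Delta^2/\sigma'+O(\Delta)$. Given $V_0,\dots,V_{T'}$, the later increments are those of Lemma 3(c). That lemma holds for every admissible sequence of starting points, so it holds uniformly over the possible values of $V_{T'}$.

Put $\ell=\Delta/\sigma'$. Lemma 3(c) gives $T(x)=T'+\ell+O(1)$, and Lemma 1(a) was proved trajectory by trajectory. With $E_v=\pi_vx^{-1}\mathbb E[\beta^{T'+\ell}\mid X_0=v]$, we obtain
$$J_v\ge E_v\,e^{-\ell\bar G_{\sigma'}-o(\ell)},\qquad\Psi_v^\circ\le CE_v\,e^{-\ell h},\qquad\Psi_v\le CE_v .$$
By Lemma 3(a) and (9), $J_v/(\Psi_v^\circ+\eta\Psi_v)\to\infty$ uniformly over these seeds. Summing over them gives $J(x)\to\infty$. Hence $J(s)\to\infty$, and the ranking fails by Theorem 1(ii).

If $\nu$ is not a point mass, we also have $\Psi(x)\le L$. Let $\omega\to\infty$ slowly. Then $J(\omega x)\ge J(x)/\omega^2\to\infty$, while $J(L\omega x)\le\Psi(L\omega x)\le C/\omega\to0$. The ranking is blind by Theorem 1(iii).

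**Part (ii).** Put $\ell_0=\log(N/m)/\log\lambda$. For $x=a(\beta\mu)^{\ell_0}$ with $a>0$ fixed, we have $V_0=\ell_0(\Delta+h)-\log a$. Thus $T(x)=\ell_0+O(1)$, with a bound that does not depend on $a$ once $N$ is large. Lemma 1(a) gives $\Psi^\circ(x)\asymp1/a$. It follows that
$$s\asymp(\beta\mu)^{\ell_0},\qquad\Psi(s)\asymp\mu^{-\ell_0}=\lambda^{h/\sigma+o(1)}.$$
Since $\sigma>\sigma_*\ge2h$ and $L=\lambda^{1/2-o(1)}$, we have $J(Ls)\le C\Psi(s)/L\to0$.

At scale $s$, the parameter of Lemma 3(c) is $\ell=\ell_0+h/\sigma+o(1)$. Replacing $\theta_{X_0}$ by an independent copy of $\theta_{X_1}$ changes each $e^{-|V_k|}$ by a bounded factor. Therefore
$$\frac1\ell\log J(s)\to h-\min_{j\in\mathbb Z}G\big(\sigma(\zeta+j)+h\big).$$
By Lemma 3(a), this limit is positive for $\zeta\in\mathcal B$ and negative outside the closure of $\mathcal B$. Parts (iii) and (i) of Theorem 1 complete the proof. ∎

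### A.5 Proof of Theorem 3

For independent edges with probabilities $O(\lambda/N)$ and $\lambda\ge\log N$, the spectral norm satisfies $\|A-\mathbb EA\|=O_P(\sqrt\lambda)$ (Lei and Rinaldo, 2015, Theorem 5.2). We also have $\|\mathbb EA-\bar A\|=O(\rho)$, $\max_u|d_u/\bar d_u-1|=o_P(1)$ and $n\asymp Nv_n$. Hence, uniformly in $n$,
$$1-\phi(\mathcal C_n)=\frac1{v_n}\sum_{a,b}\tau_ar_a(n)S_{ab}\tau_br_b(n)+o_P(1).\tag{10}$$

Both $\sum_bS_{ab}\tau_br_b(n)$ and $v_n$ are weighted averages of the $r_b(n)$. If the ranking is blind, they differ by $o_P(1)$, which proves (i).

Suppose that the ranking is consistent. For $n\le n_1$, the main term in (10) is $S_{11}v_n+O(\sum_{b>1}r_b(n_1))$, and the error is $o_P(1)$. For $n\ge n_1$, we have $r_1(n)=1-o_P(1)$. With $t=v_n-\tau_1$, the main term is then, up to $o_P(1)$,
$$\frac{\tau_1^2S_{11}+2\tau_1S_{12}t+O(t^2)}{\tau_1+t}=\tau_1S_{11}-(S_{11}-2S_{12})t+O(t^2).\qquad∎$$

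### A.6 Proofs for the case studies

*Proof of Corollary 1.* Put $t_k=m\lambda^k/N$, so that $W_k=\beta^k/t_k$. Then $T=T(x)$ is deterministic, and
$$\Psi^\circ(x)\asymp\frac{(\beta\mu)^T}x,\qquad J(x)+t_0\asymp t_{T-1}+\frac{\beta^{2T}}{t_Tx^2}.$$
At $x=s$ this gives $J(s)+t_0\asymp t_{T-1}+1/(\mu^{2T}t_T)$. Since $t_0\to0$, consistency implies the stated inequalities with $\ell=T(s)$.

Conversely, these inequalities imply $W_\ell\ll(\beta\mu)^\ell\ll W_{\ell-1}$. Thus $T(x)=\ell$ whenever $x\asymp(\beta\mu)^\ell$. It follows that $s\asymp(\beta\mu)^\ell$ and $J(s)\to0$.

For the last claim, take $x=\beta^\ell/(\omega\sqrt{t_\ell})$ with $\omega\to\infty$ slowly. Then $T(x)=\ell$ and $\Psi^\circ(x)\asymp\omega\mu^\ell\sqrt{t_\ell}\to0$, so $x\ge s$. Also $J(x)\asymp\omega^2$ and $J(Lx)\le C(t_{\ell-1}+\omega^2/L^2)\to0$. Apply Theorem 1(iii). ∎

*Proof of Theorem 4.* The scale $x=1$ is regular, since $J(x)\le\Psi(x)\le C/x$ for all $x$. Fix an integer $k_1\ge2/\delta$. The terms with $k>k_1$ contribute $o(1)$ to both $J(1)$ and $\mathcal R(\pi)$. For $k\le k_1$, we have $W_k\asymp N\pi_{X_0}/\lambda^k$. By (3), $J(1)$ and $\mathcal R(\pi)$ are therefore comparable, up to an additive $o(1)$. Since $M_1(1)=O(1)$, Lemma 5(b) proves the first claim.

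Suppose that $\mathcal R(\pi)\to0$. The events $\{W_k\le1\}$ and $\{N\pi_{X_0}\le\lambda^k\}$ both hold surely for $k\ge k_1$. For smaller $k$, they can differ only when $N\pi_{X_0}\asymp\lambda^k$, which has probability $O(\mathcal R(\pi))$. The block chain is independent of $X_0$, so
$$M_b(1)=\sum_{k\ge1}\beta^kq_k(b)\,\mathbb P(N\pi_{X_0}\le\lambda^k)+o(1).$$
By (1), $M_1(1)-M_b(1)\ge\beta^{k_1}\{q_{k_1}(1)-q_{k_1}(b)\}-o(1)$ for $b\ne1$. Apply Lemma 5(a). ∎

For $K=2$, diagonalizing $Q$ gives $q_k(1)-q_k(2)=(\det Q)^k/(\tau_1\tilde S_1)$. This verifies (1) when $S_{11}S_{22}>S_{12}^2$.

*Proof of Corollary 2.* Let $H_m=\sum_{j\le m}1/j$ and $a_k=N/(\lambda^kH_m)$. Splitting the inner sum below at $j=a_k$ gives
$$\mathcal R(\pi)=\frac1{H_m}\sum_{k\ge1}\sum_{j\le m}\frac1j\min\Big(\frac{a_k}j,\frac j{a_k}\Big)\le\frac C{H_m}\sum_{k\ge1}\min(1,a_k)=O\Big(\frac1{\log m}\Big).$$
Theorem 4 applies. ∎
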